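# Tight Bounds for Accelerated Stochastic Optimization with an Inexact-Consensus Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many decentralized methods act as a centralized method whose local gradients are evaluated at slightly different points. We determine what this disagreement costs. The objective is an average of $n$ convex functions with mean smoothness $L_g$, largest smoothness $L_l$ and mean strong convexity $\mu_g>0$. A method sees only the average of the local stochastic gradients. An adversary displaces the local points by at most $\rho$ in root mean square. Over $\ell$ calls the displacements change by at most $\omega(\ell)$, where $\omega$ is concave. Put $V=\sum_{j\ge0}2^{-j/2}\omega(2^j)$.

For $n\ge8$, $L_g\ge6\mu_g$ and large dimension, every randomized method needs order $L_gL_lV^2/(\mu_g\varepsilon)$ calls to reach accuracy $\varepsilon$, and none can guarantee accuracy $L_l\rho^2/256$. For $\varepsilon\ge16L_l\rho^2$, a new accelerated method needs only this term in addition to the usual centralized complexity. We also prove that the method of Rogozin, Bochko, Dvurechensky, Gasnikov and Lukoshkin does not accumulate consensus errors. Its consensus tolerance can be relaxed by a factor of order at least $(L_g/\mu_g)^{3/2}$. Our bounds count oracle calls, not communication rounds.

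## I. Introduction

Agents that exchange messages only with their neighbors usually agree only approximately. The residual disagreement persists when the number of gossip steps is fixed or when messages have finite precision. It is therefore useful to know how much disagreement an accelerated method can tolerate.

We study the problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex, with $L_i>0$ and $\mu_i\ge0$. We are given constants $0<\mu_g\le L_g\le L_l\le nL_g$ such that
$$\frac1n\sum_i\mu_i\ge\mu_g,\qquad \frac1n\sum_iL_i\le L_g,\qquad \max_iL_i\le L_l .$$
We write $\kappa_g=L_g/\mu_g$, and $x^*,f^*$ for the minimizer and the minimum. Each agent samples independent unbiased gradients. The variance bounds of the agents have mean $\sigma_g^2$.

Rogozin et al. [1] solve (1) over time-varying graphs by combining the similar triangles method with a consensus subroutine. They treat disagreement as the error of an inexact oracle, and in their analysis this error accumulates. Their main theorem keeps the mean-square disagreement per agent below
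$$\rho^2=\frac{\varepsilon}{32}\cdot\frac{\mu_g^{3/2}}{L_g^{1/2}L_l^2}.\tag{2}$$
We ask how far (2) can be relaxed, both for their algorithm and for arbitrary methods. The answer depends on how the disagreement moves in time.

### A. Related work

Optimal communication bounds are known for static [2] and time-varying [3] networks. Global constants are studied in [4], [5], and recent accelerated stochastic methods appear in [6], [7]. These works count communication rounds.

The reduction of consensus error to an inexact oracle is used in [8], [9], [1], [10]. Devolder, Glineur and Nesterov [11], [12] showed that acceleration necessarily accumulates the error of a general inexact oracle. Dvurechensky and Gasnikov [13] gave stochastic methods that trade speed against this accumulation. These bounds depend on the size of each error, not on the relation between errors at different times. When only the size is restricted, our upper bound is essentially of this known type.

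Other forms of error behave differently. Errors in the auxiliary problem of the similar triangles method are treated in [14], and drifting Hessians of quadratics in [15]. Slowly moving query points are used to control disagreement in [16], [17], and Theorem III.3 rests on a related effect.

We borrow several tools:

- Acceleration through averaging and optimistic gradients comes from [18], [19].
- Combining convexity inequalities over many lags is the Zames–Falb multiplier technique; see [20].
- The series $V$ has the form of the Maxwell–Woodroofe condition in probability [21], where dyadic decompositions are standard [22].
- Our hard function starts from a smoothed maximum of linear forms [23], [24], hidden by a random rotation [25].

To our knowledge, the dependence on $\omega$ in both bounds is new.

### B. Our contributions

First, we give a method that needs
$$O\left(\sqrt{\kappa_g}\log\frac1\varepsilon+\frac{\sigma_g^2}{n\mu_g\varepsilon}+\frac{L_gL_lV^2}{\mu_g\varepsilon}\right)$$
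calls whenever $\varepsilon\ge16L_l\rho^2$. The first two terms are the classical optimal ones [23], [26]. Thus disagreement costs as much as gradient noise of variance $L_gL_lV^2$.

Second, we prove that the third term and the accuracy floor $L_l\rho^2$ are both necessary, up to absolute constants, for every concave modulus $\omega$. This holds for all randomized methods that see only the averaged gradient, when $n\ge8$, $\kappa_g\ge6$ and the dimension is large.

Third, we show that the algorithm of [1] works with $\rho^2$ of order $\varepsilon/L_l$. This exceeds (2) by a factor of order $\sqrt{\kappa_g}\,L_l/\mu_g$. By our lower bound, no analysis that uses only the size of the disagreement at the query points can give this result.

With geometrically convergent gossip, $\rho$ enters the number of rounds only through a logarithm. Our results therefore leave the $\widetilde O$ communication bound of [1] unchanged.

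## II. Preliminaries

### A. Problem reformulation

Bold letters denote $n\times d$ matrices with one row per agent. For them we use the normalized inner product $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and its norm. The mean row of $\mathbf x$ is $\bar x$. The matrices $\bar{\mathbf x}$ and $\mathbf x^*$ have all rows equal to $\bar x$ and $x^*$, respectively. Define
$$\Phi(\mathbf x)=\frac1n\sum_i\big[f_i(x_i)-f_i(x^*)-\langle\nabla f_i(x^*),x_i-x^*\rangle\big],\qquad Q(\mathbf t)=\frac1n\sum_i\frac{\|t_i\|^2}{2L_i}.$$
Then $\Phi\ge0$ and $\Phi(\bar{\mathbf x})=f(\bar x)-f^*$. The rows of $\nabla\Phi(\mathbf x)$ are $\nabla f_i(x_i)-\nabla f_i(x^*)$, and their mean is $\frac1n\sum_i\nabla f_i(x_i)$.

The standard inequality for smooth convex functions [27, Theorem 2.1.5], applied to each agent, gives
$$\Phi(\mathbf x)-\Phi(\mathbf y)\le\langle\nabla\Phi(\mathbf x),\mathbf x-\mathbf y\rangle-Q\big(\nabla\Phi(\mathbf x)-\nabla\Phi(\mathbf y)\big).\tag{3}$$
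By the Cauchy–Schwarz and Young inequalities, for every $w>0$,
$$\|\bar t\|^2\le2L_gQ(\mathbf t),\qquad \langle\mathbf t,\mathbf e\rangle\le wQ(\mathbf t)+\frac{L_l}{2w}\|\mathbf e\|^2.\tag{4}$$
We also use
$$Q(\nabla\Phi(\mathbf y))\le\Phi(\mathbf y),\qquad \Phi(\mathbf x)\le2\Phi(\mathbf y)+L_l\|\mathbf x-\mathbf y\|^2.\tag{5}$$
The first inequality is (3) with $\mathbf x=\mathbf x^*$. The second follows from it, from smoothness, and from (4) with $w=1$.

### B. Inexact-consensus oracle

At call $k$ the method chooses $y^k\in\mathbb R^d$. An adversary, who sees $y^k$ and the past, chooses a disagreement $\mathbf e^k$. Each agent then draws a fresh batch of $r$ samples. The method receives their average $\tilde g^k$, which has conditional mean
$$g^k=\frac1n\sum_{i=1}^n\nabla f_i(y^k+e_i^k)$$
and conditional variance at most $\sigma^2:=\sigma_g^2/(nr)$. This is the stochastic gradient of [1, Lemma IV.1].

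**Assumption II.1.** The function $\omega:\{0,1,2,\dots\}\to[0,2\rho]$ is nondecreasing and concave, with $\omega(0)=0$. For all $k,l$,
$$\sum_ie_i^k=0,\qquad \mathbb E\|\mathbf e^k\|^2\le\rho^2,\qquad \mathbb E\|\mathbf e^k-\mathbf e^l\|^2\le\omega(|k-l|)^2 .$$

We set
$$V=\sum_{j\ge0}2^{-j/2}\omega(2^j),$$
so that $V\le7\rho$. The parameter $\delta'$ of [1] equals $n\rho^2$. Their analysis restricts only the size of $\mathbf e^k$, which corresponds to $\omega(\ell)=2\rho$ for $\ell\ge1$.

A contraction assumption on the network need not restrict the direction of $\mathbf e^k$. For example, suppose that $\mathbf v-\bar{\mathbf v}$ has rank $d$ and the rows of $\mathbf e$ sum to zero. Then $\mathbf W=\frac1n\mathbf 1\mathbf 1^\top+\mathbf e(\mathbf v-\bar{\mathbf v})^+$ maps $\mathbf v$ to $\bar{\mathbf v}+\mathbf e$. For small $\mathbf e$, this matrix is doubly stochastic and contracts disagreement.

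A *method* is any randomized rule that selects its queries and its output $\hat x$ from earlier replies. It may know all the parameters above. It has *accuracy* $\varepsilon$ if $\mathbb Ef(\hat x)-f^*\le\varepsilon$ for every problem with $f(0)-f^*\le\Delta$ and every adversary satisfying Assumption II.1.

## III. Algorithm and main results

Our method uses momentum at every dyadic lag. For $j\ge0$ define
$$w_j=2^{-j}\left(\mathbb 1_{\{j=0\}}+\frac{2^{-j/2}\omega(2^j)}{V}\right),$$
omitting the fraction if $V=0$. Then $w_0\ge1$ and $\sum_j2^jw_j\le2$.

> **Algorithm 1 (one stage).**
> **Input:** a point $x$, a step $\eta>0$, a length $M$.
>
> Set $\theta=1/(4L_g\eta)$, $z^0=x$, $\tilde g^0=0$, and $y^k=x$ for all $k\le0$. For $k=1,\dots,M$:
>
> 1. $u^k=z^{k-1}-\eta\tilde g^{k-1}$.
> 2. $y^k=\big(\theta u^k+\sum_jw_jy^{k-2^j}\big)\big/\big(\theta+\sum_jw_j\big)$.
> 3. Query $y^k$, receive $\tilde g^k$, and set $z^k=z^{k-1}-\eta\tilde g^k$.
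>
> **Output:** $x^+=\frac1M\sum_{k=1}^My^k$.

All lags $2^j\ge k$ refer to $x$, so step 2 combines finitely many points.

**Theorem III.1 (upper bound).** *Let Assumption II.1 hold, let $0<\varepsilon<\Delta$, and let $\varepsilon\ge16L_l\rho^2$. With the restarts of Section IV-A, Algorithm 1 has accuracy $\varepsilon$ after at most*
$$161\sqrt{\kappa_g}\left\lceil\log_2\frac\Delta\varepsilon\right\rceil+2^{15}\,\frac{\sigma^2+L_gL_lV^2}{\mu_g\varepsilon}$$
*calls.*

**Theorem III.2 (lower bound).** *Let $n\ge8$, $\kappa_g\ge6$ and $\Delta\ge7\varepsilon>0$. Let $\omega$ be any modulus allowed by Assumption II.1. The following statements hold for the oracle of Section II-B, even without noise.*

*(a) If $\varepsilon\le L_l\rho^2/256$, no method has accuracy $\varepsilon$.*

*(b) If $d$ is large enough in terms of the other parameters, every method that has accuracy $\varepsilon$ and makes at most $N$ calls satisfies*
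$$N\ge\left\lfloor c_0\,\frac{L_gL_lV^2}{\mu_g\varepsilon}\right\rfloor,$$
*where $c_0>0$ is an absolute constant.*

The table gives three cases, with $0<v\le\rho$.

| Disagreement | $\omega(\ell)$, $\ell\ge1$ | Order of $V^2$ | Order of $L_gL_lV^2/(\mu_g\varepsilon)$ at $\varepsilon=16L_l\rho^2$ |
|---|---|---|---|
| arbitrary | $2\rho$ | $\rho^2$ | $\kappa_g$ |
| bounded speed | $\min\{v\ell,2\rho\}$ | $\rho v$ | $\kappa_g\,v/\rho$ |
| diffusive | $\min\{v\sqrt\ell,2\rho\}$ | $v^2\log^2(2\rho/v)$ | $\kappa_g(v/\rho)^2\log^2(2\rho/v)$ |

In the first case, finishing in $\widetilde O(\sqrt{\kappa_g})$ calls requires $\rho^2=\widetilde O\big(\varepsilon/(L_l\sqrt{\kappa_g})\big)$. In the second, the last column is $O(\sqrt{\kappa_g})$ exactly when $v=O(\rho/\sqrt{\kappa_g})$.

We now recall the algorithm of [1]. Put $\mu=\mu_g/2$ and $A_0=0$. Define $\alpha_{k+1}>0$ and $A_{k+1}=A_k+\alpha_{k+1}$ by $2L_g\alpha_{k+1}^2=A_{k+1}(1+\mu A_k)$. All rows of $\mathbf u^0=\mathbf x^0$ equal $x^0$, and
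$$\begin{aligned}
\mathbf y^{k+1}&=(\alpha_{k+1}\mathbf u^k+A_k\mathbf x^k)/A_{k+1},\\
\mathbf v^{k+1}&=\frac{\mu\alpha_{k+1}\mathbf y^{k+1}+(1+\mu A_k)\mathbf u^k-\alpha_{k+1}\tilde{\mathbf g}^{k+1}}{1+\mu A_{k+1}},\\
\mathbf u^{k+1}&=\operatorname{Consensus}(\mathbf v^{k+1}),\\
\mathbf x^{k+1}&=(\alpha_{k+1}\mathbf u^{k+1}+A_k\mathbf x^k)/A_{k+1}.
\end{aligned}\tag{6}$$
Here $\tilde{\mathbf g}^{k+1}$ holds fresh batched local gradients at $\mathbf y^{k+1}$.

The disagreement of $\mathbf u^k$ may change abruptly. However, it enters the query points with a weight $\alpha_k/A_k$ that is eventually of order $\kappa_g^{-1/2}$. This is the critical speed found above.

**Theorem III.3 (no accumulation).** *Suppose the consensus routine in (6) preserves the mean row and ensures $\mathbb E\|\mathbf u^k-\bar{\mathbf u}^k\|^2\le\rho^2$ for all $k$. Then, for $N\ge1$,*
$$\mathbb Ef(\bar x^N)-f^*\le2L_g\|x^0-x^*\|^2\Big(1+\frac1{2\sqrt{\kappa_g}}\Big)^{1-N}+\frac{6\sigma^2}{\sqrt{L_g\mu_g}}+19L_l\rho^2 .$$
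*For $n\ge8$ and $\kappa_g\ge6$, there is a noiseless problem and such a routine for which the error tends to $L_l\rho^2/128$.*

## IV. Analysis

We treat the three theorems in turn. The longer proofs are in the Appendix.

### A. Momentum at dyadic lags

Number the calls of a stage by $1,\dots,M$, and put $\mathbf e^k=\mathbf e^1$ for $k\le0$. Assumption II.1 still holds, because $\omega$ is nondecreasing. The motion of the disagreement enters the analysis through
$$\mathbf h^k=\sum_jw_j(\mathbf e^k-\mathbf e^{k-2^j}).$$

**Lemma IV.1.** *Let $\mathbf t^1,\dots,\mathbf t^M$ be square-integrable random matrices, and set $\mathbf t^k=0$ for $k>M$. Then*
$$\mathbb E\sum_{k=1}^M\langle\mathbf t^k,\mathbf h^k\rangle\le\frac12\,\mathbb E\sum_jw_j\sum_{k=1}^MQ(\mathbf t^k-\mathbf t^{k+2^j})+ML_lV^2 .$$

When the $\mathbf t^k$ are local gradients, the $Q$-terms are absorbed by (3) applied at lag $2^j$. This leads to the following estimate.

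**Lemma IV.2.** *If the input of Algorithm 1 satisfies $\mathbb Ef(x)-f^*\le\Gamma$, then*
$$\mathbb Ef(x^+)-f^*\le\frac{18L_g\eta(2\Gamma+L_l\rho^2)}M+\frac{2\Gamma}{\mu_g\eta M}+8\eta\Sigma^2+2L_l\rho^2,$$
*where $\Sigma^2=\sigma^2+L_gL_lV^2$.*

These lemmas are proved in Appendices A and B.

*Proof of Theorem III.1.* Start at $0$. Run one stage for each $\Gamma=\Delta,\Delta/2,\dots$ with $\Gamma>\varepsilon$, passing each output to the next stage. Use
$$\eta=\min\left\{\frac1{\sqrt{L_g\mu_g}},\frac{\Gamma}{64\Sigma^2}\right\},\qquad M=\left\lceil\frac{160}{\mu_g\eta}\right\rceil .$$
We have $L_g\eta\le1/(\mu_g\eta)$ and $L_l\rho^2\le\Gamma/16$. Hence the first two terms in Lemma IV.2 total at most $40\Gamma/(\mu_g\eta M)\le\Gamma/4$. Each remaining term is at most $\Gamma/8$, so the stage halves the error bound.

A stage costs at most $161\sqrt{\kappa_g}+10240\,\Sigma^2/(\mu_g\Gamma)$ calls. The values $1/\Gamma$ sum to at most $2/\varepsilon$, which gives the claim. ∎

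### B. The hard instance

We want call $k$ to reveal only the first $k$ pieces of a smoothed maximum of linear forms. The disagreement will keep piece $k$ above all later pieces. It must do so by a margin of order $V^2$, although it may move only by $\omega(1)$ per call. The next lemma collects this margin from all time scales.

**Lemma IV.3.** *Put $\nu=V/1000$. For every $M$ there are vectors $t_1,\dots,t_M,b_1,\dots,b_M\in\mathbb R^{2M}$ such that*
$$\|t_k\|\le\rho/30,\qquad\|b_k\|\le\rho,\qquad\|b_k-b_l\|\le\omega(|k-l|),$$
*and*
$$\langle t_k-t_l,\;b_k-t_i\rangle\ge\nu^2\qquad\text{whenever }i\le k<l.\tag{7}$$

The proof is in Appendix C. For the rest of the lower bound, assume the hypotheses of Theorem III.2 and put
$$n_0=\left\lceil\frac{nL_g}{4L_l}\right\rceil,\qquad\beta=\frac{2n_0}n,\qquad L=\frac{L_g}4,\qquad c=\frac1{2\sqrt\beta}.$$
Since $n\ge8$ and $L_g\le L_l\le nL_g$,
$$\frac{L_g}{2L_l}\le\beta\le\min\left\{\frac{2L_g}{L_l},\frac34\right\},\qquad2n_0\le n-2.\tag{8}$$

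Fix a linear isometry $U:\mathbb R^M\oplus\mathbb R^{2M}\to\mathbb R^d$. Let $q_1,\dots,q_M$ be the images of the standard basis of $\mathbb R^M$. Let $T$ be the image of $\mathbb R^{2M}$, and regard $t_k,b_k$ as vectors in $T$. Define
$$s_j=Lc(\nu q_j+t_j),\qquad H(x)=\max_{s\in\operatorname{conv}\{s_1,\dots,s_M\}}\left\{\langle s,x\rangle-\frac{\|s\|^2}{2L}\right\}.$$
The function $H$ is convex, Lipschitz and $L$-smooth. Its gradient at $x$ is the projection of $Lx$ onto the convex hull.

**Lemma IV.4.** *If $x\in\operatorname{span}\{q_1,\dots,q_{k-1}\}$, then $\nabla H(x+cb_k)\in\operatorname{conv}\{s_1,\dots,s_k\}$.*

*Proof.* Let $s=\sum_{i\le k}\lambda_is_i$ be the projection of $L(x+cb_k)$ onto the smaller hull, and put $z=L(x+cb_k)-s$. Then $\langle s_i-s,z\rangle\le0$ for $i\le k$. For $l>k$, (7) gives
$$\langle s_k-s_l,z\rangle=L^2c^2\Big(\sum_{i\le k}\lambda_i\langle t_k-t_l,b_k-t_i\rangle-\nu^2\lambda_k\Big)\ge0 .$$
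Thus $\langle s_l-s,z\rangle\le0$ as well, and $s$ is the projection onto the full hull. ∎

One group of agents will hold $H$, and another its mirror image. Their gradient components in $T$ cancel, so the method never learns the directions of the disagreement. Appendix D completes the proof of Theorem III.2.

### C. The similar triangles method

For (6), we evaluate the potential at the agents' own points:
$$\Psi_k=A_k\Phi(\mathbf x^k)+\frac{1+\mu A_k}2\|\bar u^k-x^*\|^2 .$$

**Lemma IV.5.** *Under the hypotheses of Theorem III.3,*
$$\mathbb E\Psi_{k+1}\le\mathbb E\Psi_k+\frac{A_{k+1}\sigma^2}{L_g}+9\alpha_{k+1}L_l\rho^2 .$$

The proof is in Appendix E. The disagreement has weight $\alpha_{k+1}$ here, whereas the inexact-oracle analysis gives it weight $A_{k+1}$.

*Proof of Theorem III.3.* We have $A_1=1/(2L_g)$. Also, $2L_g\alpha_{k+1}^2\ge\mu A_k^2$ implies
$$A_{k+1}\ge\Big(1+\frac1{2\sqrt{\kappa_g}}\Big)A_k,\qquad\text{so}\qquad\sum_{k\le N}A_k\le3\sqrt{\kappa_g}\,A_N .$$
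Summing Lemma IV.5 gives
$$\mathbb E\Phi(\mathbf x^N)\le\frac{\|x^0-x^*\|^2}{2A_N}+\frac{3\sigma^2}{\sqrt{L_g\mu_g}}+9L_l\rho^2 .$$
The matrix $\mathbf x^N$ is a deterministic convex combination of the $\mathbf u^k$, so $\mathbb E\|\mathbf x^N-\bar{\mathbf x}^N\|^2\le\rho^2$. The upper bound now follows from (5). The matching example is in Appendix D. ∎

## V. Conclusion

For the averaged-gradient oracle, the size of the disagreement determines the attainable accuracy, and its motion determines the additional number of calls. The algorithm of [1] avoids accumulation because the disagreement at its query points moves slowly.

The lower bound uses an adaptive adversary and large dimension. It does not cover methods that inspect individual local gradients or steer the agents separately. The upper bound assumes that $\omega$ is known. We do not know whether it can be matched without that knowledge.

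## Appendix

### A. Proof of Lemma IV.1

If $V=0$, then $\mathbf h^k=0$ almost surely. Otherwise concavity gives $\omega(1)>0$, and all $w_j$ are positive. Define the moving averages
$$\mathbf h_j^k=2^{-j}\sum_{s=0}^{2^j-1}\mathbf h^{k-s}.$$
Since $\mathbf h^k=0$ for $k\le1$, these vanish for $k\le1$ and tend to zero as $j\to\infty$. Moreover, $\mathbf h_{j+1}^k=\frac12(\mathbf h_j^k+\mathbf h_j^{k-2^j})$. Therefore
$$\mathbf h^k=\frac12\sum_{j\ge0}(\mathbf h_j^k-\mathbf h_j^{k-2^j}).$$
Summation by parts and (4) give
$$\sum_{k=1}^M\langle\mathbf t^k,\mathbf h^k\rangle=\frac12\sum_j\sum_{k=1}^M\langle\mathbf t^k-\mathbf t^{k+2^j},\mathbf h_j^k\rangle\le\sum_j\sum_{k=1}^M\left[\frac{w_j}2Q(\mathbf t^k-\mathbf t^{k+2^j})+\frac{L_l}{4w_j}\|\mathbf h_j^k\|^2\right].$$

To bound the last term, expand $\mathbf h^k$ into unit increments of $\mathbf e$ and telescope the moving average:
$$\mathbf h_j^k=2^{-j}\sum_iw_i\sum_{s=0}^{2^i-1}(\mathbf e^{k-s}-\mathbf e^{k-s-2^j}).$$
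Minkowski's inequality and $\sum_i2^iw_i\le2$ yield $\mathbb E\|\mathbf h_j^k\|^2\le4^{1-j}\omega(2^j)^2$. Since $w_j\ge2^{-3j/2}\omega(2^j)/V$,
$$\sum_j\frac{L_l}{4w_j}\mathbb E\|\mathbf h_j^k\|^2\le L_lV\sum_j2^{-j/2}\omega(2^j)=L_lV^2.\qquad∎$$

### B. Proof of Lemma IV.2

For $k\le M$, let $\mathbf y^k$ have rows $y^k+e_i^k$. Put $\Phi_k=\Phi(\mathbf y^k)$ and $\mathbf t^k=\nabla\Phi(\mathbf y^k)$. Since $y^1=x$, these quantities are constant for $k\le1$. Set $\mathbf t^k=0$ for $k>M$.

Apply (3) to $(\mathbf y^k,\mathbf x^*)$ with weight $\theta$, and to $(\mathbf y^k,\mathbf y^{k-2^j})$ with weight $w_j$. By step 2 of Algorithm 1,
$$\theta(y^k-x^*)+\sum_jw_j(y^k-y^{k-2^j})=\theta(u^k-x^*).$$
Using also $\langle\mathbf t^k,\mathbf e^k\rangle-Q(\mathbf t^k)\le\frac{L_l}2\|\mathbf e^k\|^2$, we obtain
$$\theta\Phi_k+\sum_jw_j(\Phi_k-\Phi_{k-2^j})\le\theta\langle g^k,u^k-x^*\rangle+\frac{\theta L_l}2\|\mathbf e^k\|^2+\langle\mathbf t^k,\mathbf h^k\rangle-\sum_jw_jQ(\mathbf t^k-\mathbf t^{k-2^j}).\tag{9}$$

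Define the nonnegative quantities
$$\mathcal D=\sum_jw_j\sum_{k=1}^MQ(\mathbf t^k-\mathbf t^{k-2^j}),\qquad\mathcal B=\sum_jw_j\sum_{M-2^j<k\le M}\Phi_k .$$
Both converge because $\sum_j2^jw_j\le2$. Summed over $k=1,\dots,M$, the left side of (9) is at least $\theta\sum_k\Phi_k+\mathcal B-2\Phi_1$.

By Lemma IV.1 and $Q(\mathbf t^k)\le\Phi_k$,
$$\mathbb E\sum_k\langle\mathbf t^k,\mathbf h^k\rangle\le\tfrac12\mathbb E(\mathcal D+\mathcal B)+ML_lV^2 .$$
By (4) and $w_0\ge1$, we have $\mathcal D\ge\frac1{2L_g}\sum_{k=2}^M\|g^k-g^{k-1}\|^2$. Hence
$$\theta\sum_k\mathbb E\Phi_k\le2\mathbb E\Phi_1+\theta\sum_k\mathbb E\langle g^k,u^k-x^*\rangle-\frac1{4L_g}\sum_{k=2}^M\mathbb E\|g^k-g^{k-1}\|^2+ML_l\Big(V^2+\frac{\theta\rho^2}2\Big).\tag{10}$$

Steps 1 and 3 of Algorithm 1 imply
$$\langle\tilde g^k,u^k-x^*\rangle\le\frac{\|z^{k-1}-x^*\|^2-\|z^k-x^*\|^2}{2\eta}+\frac\eta2\|\tilde g^k-\tilde g^{k-1}\|^2 .$$
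The left side has the same expectation as $\langle g^k,u^k-x^*\rangle$. Furthermore,
$$\mathbb E\|\tilde g^1\|^2\le\sigma^2+2L_g\mathbb E\Phi_1,\qquad\mathbb E\|\tilde g^k-\tilde g^{k-1}\|^2\le3\sigma^2+2\mathbb E\|g^k-g^{k-1}\|^2\quad(k\ge2).$$
Since $\theta\eta=1/(4L_g)$, the gradient differences cancel in (10), and
$$\frac1M\sum_k\mathbb E\Phi_k\le\frac{9L_g\eta}M\mathbb E\Phi_1+\frac{\mathbb E\|x-x^*\|^2}{2\eta M}+4\eta\Sigma^2+\frac{L_l\rho^2}2 .$$

Strong convexity gives $\mathbb E\|x-x^*\|^2\le2\Gamma/\mu_g$. By (5) and convexity,
$$\mathbb E\Phi_1\le2\Gamma+L_l\rho^2,\qquad\mathbb Ef(x^+)-f^*\le\frac2M\sum_k\mathbb E\Phi_k+L_l\rho^2 .$$
Combining these estimates proves the lemma. ∎

### C. Proof of Lemma IV.3

*Decomposing the modulus.* The increments of $\omega$ decrease to zero. Hence
$$\omega(\ell)=\sum_{s\ge1}c_s\min\{\ell,s\},\qquad c_s=2\omega(s)-\omega(s-1)-\omega(s+1)\ge0 .$$
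Put $a_j=2^j\sum_{2^j\le s<2^{j+1}}c_s$. Then
$$\frac{\omega(\ell)}2\le\sum_ja_j\min\{2^{-j}\ell,1\}\le\omega(\ell),\qquad\sum_ja_j\le2\rho.\tag{11}$$
Let $V_j=\sum_{i\ge j}2^{-i/2}a_i$. The first inequality of (11) gives
$$V\le2V_0\sum_{m\in\mathbb Z}2^{-|m|/2}\le12V_0 .$$

*One time scale.* For $s\in\mathbb R$, let $\varphi(s)\in L^2(\mathbb R)$ be the function $z\mapsto(2/\pi)^{1/4}e^{-(z-s)^2}$. Then $\langle\varphi(s),\varphi(s')\rangle=K(s-s')$, where $K(s)=e^{-s^2/2}$.

Put $\psi(s)=\varphi(s)-\varphi'(s)$. Differentiating the kernel gives $\|\psi(s)\|^2=2$ and $\|\psi'(s)\|^2=4$. For $h\ge0$ we obtain
$$\|\psi(s+h)-\psi(s)\|\le3\min\{h,1\},\tag{12}$$
$$\langle\varphi(s)-\varphi(s+h),\psi(s)\rangle=1-(1-h)e^{-h^2/2}\ge\min\{h,1\}.\tag{13}$$

*All time scales.* Let $\gamma=1/216$. In an orthogonal sum of copies of $L^2(\mathbb R)$, define
$$b_k=\frac13\bigoplus_{j\ge0}a_j\psi(2^{-j}k),\qquad t_k=\gamma\bigoplus_{j\ge0}2^{j/2}V_j\,\varphi(2^{-j}k).$$
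By (11) and (12), $\|b_k\|\le\frac{2\sqrt2}3\rho\le\rho$ and $\|b_k-b_l\|\le\omega(|k-l|)$. Also,
$$\|t_k\|\le\gamma\sum_ia_i\sum_{j\le i}2^{(j-i)/2}\le7\gamma\rho\le\rho/30 .$$

Fix $i\le k<l$. Put $\ell=l-k$, choose $m$ with $2^m\le\ell<2^{m+1}$, and let $S=\sum_{j\le m}2^jV_j^2$. By (13) and $a_j=2^{j/2}(V_j-V_{j+1})$,
$$\begin{aligned}
\langle t_k-t_l,b_k\rangle&\ge\frac\gamma3\sum_jV_j(V_j-V_{j+1})\min\{2^m,2^j\}\\
&\ge\frac\gamma6\sum_j(V_j^2-V_{j+1}^2)\min\{2^m,2^j\}
=\frac\gamma6\Big(V_0^2+\sum_{j=1}^m2^{j-1}V_j^2\Big)\ge\frac{\gamma S}{12}.
\end{aligned}$$

With $u=k-i\ge0$,
$$\langle t_k-t_l,t_i\rangle=\gamma^2\sum_j2^jV_j^2\big[K(2^{-j}u)-K(2^{-j}(u+\ell))\big].$$
The terms with $j\le m$ contribute at most $\gamma^2S$. For $z>0$ we have $|K'(z)|\le\min\{z,1/z\}$, and hence $\sum_j|K'(2^{-j}z)|\le4$. The terms with $j>m$ therefore contribute at most
$$\gamma^2V_m^2\int_u^{u+\ell}\sum_j|K'(2^{-j}z)|\,dz\le4\gamma^2\ell V_m^2\le8\gamma^2S .$$
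Altogether,
$$\langle t_k-t_l,b_k-t_i\rangle\ge\Big(\frac\gamma{12}-9\gamma^2\Big)S=\frac S{72^2}\ge\frac{V_0^2}{72^2}\ge\Big(\frac V{864}\Big)^2\ge\nu^2 .$$
The $2M$ vectors span a space that embeds isometrically in $\mathbb R^{2M}$. ∎

### D. Proof of Theorem III.2

**Part (a).** Let $a\in\mathbb R^d$. Give $2n_0$ agents the function $\frac{\mu_g}2\|x\|^2+\frac L{2\beta}\|x-a\|^2$ and the constant displacement $a$. Give the other agents $\frac{\mu_g}2\|x\|^2$ and the displacement $-\beta a/(1-\beta)$. By (8) and $\kappa_g\ge6$, these functions satisfy the bounds on $L_i$ and $\mu_i$.

The reply at $y$ is $(L+\mu_g)y$, whatever $a$ is. The minimizer is $La/(L+\mu_g)$. Choose $\|a\|$ so that
$$f(0)-f^*=\frac{L^2\|a\|^2}{2(L+\mu_g)}=2\varepsilon .$$
Since $\mu_g\le2L/3$, we have $\|a\|^2\le80\varepsilon/(3L_g)$. By (8),
$$\|\mathbf e\|^2=\frac{\beta\|a\|^2}{1-\beta}\le\frac{640\,\varepsilon}{3L_l}\le\rho^2 .$$
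The instances for $a$ and $-a$ give identical replies. Every output has error at least $2\varepsilon$ on average over the two. This proves (a).

The same instance proves the last claim of Theorem III.3. Take $\varepsilon=L_l\rho^2/256$, and let the routine return $\mathbf u^k=\bar{\mathbf v}^k+\mathbf e$ for $k\ge1$. Since $\mathbf x^1=\mathbf u^1$, every query from the second on has disagreement $\mathbf e$. From then on, the mean rows follow the exact method for $\frac{L+\mu_g}2\|x\|^2$. By Lemma IV.5 with $\rho=\sigma=0$, applied to this function from $k=1$, we have $\bar x^N\to0$. The error thus tends to $2\varepsilon=L_l\rho^2/128$.

**Part (b).** By (a), we may assume $\varepsilon>L_l\rho^2/256$. Put
$$G=Lc\nu,\qquad M=\left\lfloor\frac{G^2}{12\mu_g\varepsilon}\right\rfloor .$$
By (8), $L_l/32\le Lc^2\le L_l/8$. Hence $G^2\ge L_gL_lV^2/(128\cdot10^6)$. It suffices to assume $M\ge1$ and show that $M-1$ calls are not enough. This proves the theorem with $c_0=10^{-10}$.

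*Step 1: the local functions.* Let $R$ be the reflection that equals $-I$ on $T$ and $I$ on $T^\perp$. Put $H_+=H$ and $H_-=H\circ R$. Fix a smooth function $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For a large radius $B\ge\max\{1,c\rho\}$, put $\chi(x)=\chi_0(\|x\|/B)$. Assign the functions as follows.

- For each sign, $n_0$ agents hold $\mu_g\|x\|^2+\beta^{-1}\chi(x)H_\pm(x)$.
- Two *tuning agents* hold $\frac32\mu_g\|x\|^2$ and $\frac12\mu_g\|x\|^2$.
- All remaining agents hold $\mu_g\|x\|^2$.

Below, the constants in $O(\cdot)$ do not depend on $B$, $d$ or $U$. On $\|x\|\le4B$,
$$|H_\pm|=O(B),\quad\|\nabla H_\pm\|=O(1),\quad\|\nabla\chi\|=O(B^{-1}),\quad\|\nabla^2\chi\|=O(B^{-2}).\tag{14}$$
Thus $\nabla(\chi H_\pm)$ is Lipschitz, with derivative $\chi\nabla^2H_\pm+O(1/B)$ almost everywhere.

For large $B$, every local function is therefore $\mu_g$-strongly convex. The first $2n_0$ have smoothness at most $3\mu_g+L/\beta\le L_l$. The others have smoothness at most $3\mu_g$, so the mean is at most $3\mu_g+L\le L_g$.

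*Step 2: the values of the objective.* We have $f=\mu_g\|x\|^2+\chi\bar H$, where $\bar H=(H_++H_-)/2$. By Lemma IV.3 and $V\le7\rho$,
$$\frac{\|s_j\|^2}{2L}\le\frac{L_l}{16}\Big(\nu^2+\frac{\rho^2}{900}\Big)\le10^{-4}L_l\rho^2\le\frac\varepsilon4 .$$
Since $(s_j+Rs_j)/2=Gq_j$, it follows that
$$\bar H(x)\ge G\max_j\langle q_j,x\rangle-\varepsilon/4.\tag{15}$$
For $x\perp T$ we also have $\bar H(x)\le G\max_j\langle q_j,x\rangle$.

Let $D=G^2/(4\mu_gM)$, so that $3\varepsilon\le D\le6\varepsilon$. Take $B$ large enough that $\chi=1$ at the point $-\frac G{2\mu_gM}\sum_jq_j$. Evaluating $f$ there gives
$$f^*\le-D\le-3\varepsilon.\tag{16}$$
By (15), $f(x)\ge\mu_g\|x\|^2-G\|x\|/\sqrt M-\varepsilon/4\ge-D-\varepsilon/4$. Since $f(0)\le0$, the initial gap is at most $7\varepsilon\le\Delta$.

*Step 3: the adversary.* At call $k$, displace the agents holding $H_\pm$ by $\pm cb_k$. Displace the two tuning agents by $z_k$ and $-z_k$, where $\|z_k\|\le\omega(1)/4$. The displacements sum to zero. Since $c\sqrt\beta=1/2$, Lemma IV.3 gives, surely,
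$$\|\mathbf e^k\|\le\frac\rho2+\frac{\omega(1)}4\le\rho,\qquad\|\mathbf e^k-\mathbf e^l\|\le\frac{\omega(|k-l|)}2+\frac{\omega(1)}2\le\omega(|k-l|)\quad(k\ne l).$$
With $y^\pm=y\pm cb_k$, the reply to a query $y$ is
$$2\mu_gy+\frac12\sum_\pm\big[\chi(y^\pm)\nabla H_\pm(y^\pm)+H_\pm(y^\pm)\nabla\chi(y^\pm)\big]+\frac{2\mu_g}nz_k.\tag{17}$$
The last term can be any vector of norm at most $\zeta=\mu_g\omega(1)/(2n)$. Here $\zeta>0$, because $M\ge1$ forces $V>0$.

Let $y'$ be the projection of $y$ onto $\operatorname{span}\{q_1,\dots,q_{k-1}\}$. Let $y''$ be its projection onto $\operatorname{span}\{q_k,\dots,q_M\}\oplus T$. By Lemma IV.4, $\nabla H(y'+cb_k)=\sum_{i\le k}\lambda_is_i$. Define the *ideal reply*
$$\hat g_k(y)=2\mu_gy+\chi(y)\,G\sum_{i\le k}\lambda_iq_i+H(y'+cb_k)\nabla\chi(y).$$
The numbers $\lambda_i$ and $H(y'+cb_k)$ are determined by $\langle q_j,y\rangle$ for $j<k$ and by the fixed Gram matrix of Lemma IV.3. Hence $\hat g_k$ depends on $U$ only through $q_1,\dots,q_k$.

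We now compare $\hat g_k(y)$ with (17) at $z_k=0$. If $\|y\|>3B$, both equal $2\mu_gy$. Otherwise, by (14), replacing $\chi(y^\pm)$ and $\nabla\chi(y^\pm)$ by their values at $y$ changes (17) by $O(1/B)$. Since $H$ depends only on the projection onto the range of $U$,
$$H_+(y^+)=H(y'+cb_k+y''),\qquad H_-(y^-)=H(y'+cb_k+Ry'').$$
The corresponding gradients are $\nabla H$ and $R\nabla H$ at these two points. Dropping $y''$ changes the expression by $O(\|y''\|)$, and the result is exactly $\hat g_k(y)$.

Fix $B$ large and $\tau\in(0,\varepsilon/(2G)]$ small enough that the discrepancy is at most $\zeta$ whenever
$$\|y\|>3B\quad\text{or}\quad\|y''\|\le\tau.\tag{18}$$
If (18) holds, the adversary chooses $z_k$ so that the reply equals $\hat g_k(y)$. Otherwise it chooses $z_k=0$.

*Step 4: random rotation.* Draw $U$ uniformly and independently of the method's random seed. Run the method for $M-1$ calls with the ideal replies, and denote its output by $y^M$. In this run, $y^k$ depends only on the seed and on $q_1,\dots,q_{k-1}$.

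Conditionally on these, the subspace defining $(y^k)''$ is uniformly distributed in the orthogonal complement of $q_1,\dots,q_{k-1}$. Its dimension is at most $3M$. So the conditional mean of $\|(y^k)''\|^2$ is at most $3M\|y^k\|^2/(d-M)$.

By Markov's inequality and a union bound, (18) fails for some $k\le M$ with probability at most $27M^2B^2/((d-M)\tau^2)$. For large $d$, this is at most $1/2$.

On the complementary event, the real run coincides with the ideal one, by induction on $k$. If $\|y^M\|>3B$, then $f(y^M)\ge0$. Otherwise $\langle q_M,y^M\rangle\ge-\tau$, and (15) gives $f(y^M)\ge-3\varepsilon/4$. By (16), the error is at least $9\varepsilon/4$ in both cases.

The expected error over $U$ and the seed is thus at least $9\varepsilon/8$. Hence some fixed $U$ gives expected error greater than $\varepsilon$. ∎

### E. Proof of Lemma IV.5

Write $A=A_k$, $A'=A_{k+1}$, $\alpha=\alpha_{k+1}$ and $\mathbf y=\mathbf y^{k+1}$. Put
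$$\mathbf t=\nabla\Phi(\mathbf y),\qquad\mathbf p^k=\mathbf u^k-\bar{\mathbf u}^k,\qquad h=\bar u^{k+1}-\bar u^k,\qquad D=\langle\mathbf t,\mathbf y-\mathbf x^*\rangle-\Phi(\mathbf y).$$
By (6),
$$A'(\mathbf x^{k+1}-\mathbf y)=\alpha(\mathbf u^{k+1}-\mathbf u^k)=A(\mathbf x^k-\mathbf y)+\alpha(\mathbf u^{k+1}-\mathbf y).$$
Smoothness and convexity of each local function give
$$A'\Phi(\mathbf x^{k+1})\le A\Phi(\mathbf x^k)-\alpha D+\alpha\langle\bar t,\bar u^{k+1}-x^*\rangle+\alpha\langle\mathbf t,\mathbf p^{k+1}\rangle+\frac{\alpha^2}{2A'n}\sum_iL_i\|u_i^{k+1}-u_i^k\|^2.\tag{19}$$

By (3), $D\ge Q(\mathbf t)$. Hence (4) yields
$$\langle\mathbf t,\mathbf p^{k+1}\rangle\le\tfrac14D+2L_l\|\mathbf p^{k+1}\|^2 .$$
Strong convexity gives $D\ge\frac1{2n}\sum_i\mu_i\|y_i-x^*\|^2$. Using $\|a+b\|^2\ge\frac23\|a\|^2-2\|b\|^2$ and $\mu_i\le L_l$, we get
$$\tfrac34D\ge\tfrac\mu2\|\bar y-x^*\|^2-\tfrac34L_l\|\mathbf y-\bar{\mathbf y}\|^2 .$$
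By $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$, the definition of $\alpha$, and $\alpha\le A'$, the last term of (19) is at most
$$\tfrac38(1+\mu A)\|h\|^2+\tfrac32\alpha L_l\|\mathbf p^{k+1}-\mathbf p^k\|^2 .$$

Write the mean row of $\tilde{\mathbf g}^{k+1}$ as $\bar t+\xi$. Because consensus preserves the mean, $\bar u^{k+1}$ minimizes
$$\alpha\langle\bar t+\xi,u\rangle+\frac{\mu\alpha}2\|u-\bar y\|^2+\frac{1+\mu A}2\|u-\bar u^k\|^2 .$$
Comparing with $u=x^*$ gives
$$\alpha\langle\bar t+\xi,\bar u^{k+1}-x^*\rangle\le\frac{\mu\alpha}2\|\bar y-x^*\|^2+\frac{1+\mu A}2\big(\|\bar u^k-x^*\|^2-\|h\|^2\big)-\frac{1+\mu A'}2\|\bar u^{k+1}-x^*\|^2 .$$
The noise term satisfies
$$-\alpha\langle\xi,\bar u^{k+1}-x^*\rangle\le-\alpha\langle\xi,\bar u^k-x^*\rangle+\frac{1+\mu A}8\|h\|^2+\frac{A'}{L_g}\|\xi\|^2,$$
and the first term on the right has mean zero.

Substitute these estimates into (19). The terms in $\|h\|^2$ and $\|\bar y-x^*\|^2$ cancel, leaving
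$$\mathbb E\Psi_{k+1}\le\mathbb E\Psi_k+\frac{A'\sigma^2}{L_g}+\alpha L_l\,\mathbb E\Big[2\|\mathbf p^{k+1}\|^2+\tfrac34\|\mathbf y-\bar{\mathbf y}\|^2+\tfrac32\|\mathbf p^{k+1}-\mathbf p^k\|^2\Big].$$
The matrix $\mathbf y-\bar{\mathbf y}$ is a deterministic convex combination of $\mathbf p^0,\dots,\mathbf p^k$. The last expectation is therefore at most $(2+\frac34+6)\rho^2\le9\rho^2$. ∎
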